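\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}

\def\R{{\mathbb R}}
\def\KL{\mathcal{KL}}
\def\Ki{\mathcal{K}_{\infty}}
\def\mer{\hfill$\circ$}

\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{as}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Comparison Theorem for\\
Uniform ISS of Time-Varying Impulsive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mancilla-Aguilar and Haimovich showed that a family of time-varying impulsive
systems is uniformly input-to-state stable (ISS) in two measures, weakly or
strongly, if it admits Lyapunov-type functions in implication form whose scalar
comparison systems are globally uniformly asymptotically stable in the same
sense. We give a short direct proof under the same hypotheses. It uses a single
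threshold and the last time at which the Lyapunov function lies below it. The
argument halves the gain obtained for the Lyapunov function and covers a type of
jump that the original proof leaves out.
\end{abstract}

\section{Introduction}

The state of an impulsive system follows a differential equation and is reset at
a prescribed sequence of instants \cite{LBS}. An input may act on both
mechanisms. Its effect is commonly measured through input-to-state stability
(ISS) \cite{Sontag}, which bounds the state by a decaying transient plus a
function of the size of the input. The property is called weak when the transient
decays with elapsed time, and strong when it also decays with the number of
jumps, as is customary for hybrid systems \cite{CT}.

Lyapunov criteria for ISS of impulsive systems were obtained in \cite{HLT} for
linear rates and in \cite{LLX,DM} for nonlinear ones. Mancilla-Aguilar and
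Haimovich \cite[Theorem~3.1]{MH} identified a principle behind such criteria.
Suppose that a Lyapunov-type function obeys scalar flow and jump inequalities
when it is large relative to the input, and that the remaining jumps land below a
level set by the input. Then global uniform asymptotic stability of the scalar
inequalities implies ISS. The stability criteria of \cite{MH,MHF} rest on this
theorem.

The difficulty is that the Lyapunov function may grow during both flows and
jumps, so its sublevel sets need not be invariant. The proof in \cite{MH}, which
is the only one known to us at this level of generality, has two stages. It
follows a trajectory until it first enters a sublevel set, and then bounds the
later excursions by contradiction, with three further auxiliary times. A
two-stage scheme is also used for the more recent dwell-time criterion
\cite[Theorem~9]{ABT}.

In this note we prove the theorem in one stage (Theorem~\ref{thm:main}). We fix
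the time at which the estimate is wanted and look back to the last visit to a
sublevel set. This device is not new. Zhou \cite[Theorem~3]{Zhou}, improving a
result of Ning et al.\ \cite{Ning}, applies it to nonimpulsive systems with a
linear comparison equation, and a last visit also occurs inside the contradiction
argument of \cite{MH}. We add two observations that make it sufficient on its
own. First, with the right threshold, every jump that \emph{lands} above the
threshold obeys the comparison inequality, wherever it starts. Second, a piece of
trajectory that begins or ends with a jump can be completed to a comparison
solution by an explicit formula.

Section~\ref{sec:setting} recalls the setting of \cite{MH}.
Section~\ref{sec:main} gives the theorem, its proof, and a comparison with the
original argument. Section~\ref{sec:concl} concludes.

\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $y(t^-)$ is the left
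limit of $y$ at $t$. The class $\Ki$ consists of the increasing homeomorphisms of
$\R_{\ge0}$. A function $\beta:\R_{\ge0}^2\to\R_{\ge0}$ is in $\KL$ if each
$\beta(\cdot,\theta)$ is in $\Ki$ and each $\beta(a,\cdot)$ tends monotonically
to zero. A function of $(t,\xi)$ is Carath\'eodory if it is measurable in $t$,
continuous in $\xi$, and bounded in norm on each compact set by an integrable
function of $t$.

\section{Impulsive Systems and Their Stability}
\label{sec:setting}

\subsection{Systems with inputs}

An impulsive system $\Sigma=(\gamma,f,g)$ is given by
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x(t)&=f(t,x(t),u(t)), & t&\notin\gamma,\label{eq:sysf}\\
x(t)&=x(t^-)+g(t,x(t^-),u(t)), & t&\in\gamma.\label{eq:sysj}
\end{align}
\end{subequations}
Here $f,g:\R_{\ge0}\times\R^n\times\R^m\to\R^n$, and the set
$\gamma\subset(0,\infty)$ of impulse times has finitely many points in each
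bounded interval. Inputs $u:\R_{\ge0}\to\R^m$ are measurable and locally
essentially bounded. The Carath\'eodory condition imposed on $f$ in \cite{MH} to
ensure that solutions exist will not be needed.

A \emph{flow interval} is an interval $[t_1,t_2)\subset\R_{\ge0}$ with
$(t_1,t_2)\cap\gamma=\emptyset$. A function on $[t_0,T)$, where
$0\le t_0<T\le\infty$, is \emph{$\gamma$-regular} if it is locally absolutely
continuous on each flow interval in its domain and has a finite left limit at
each point of $\gamma\cap(t_0,T)$. Such a function is right-continuous, and it is
continuous outside $\gamma$. A solution of \eqref{eq:sys} is a $\gamma$-regular
$x:[t_0,T_x)\to\R^n$ that satisfies \eqref{eq:sysf} almost everywhere and
\eqref{eq:sysj} on $\gamma\cap(t_0,T_x)$.

\subsection{Families of systems and stability notions}

Let $\Sigma_\Lambda=\{(\gamma_\lambda,f_\lambda,g_\lambda)\}_{\lambda\in\Lambda}$
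be a family of such systems, indexed by any nonempty set. The size of an input on
an interval $I$ is
\[
\|u_I\|_\gamma:=\max\Big\{\operatorname*{ess\,sup}_{t\in I}|u(t)|,\
\sup_{t\in\gamma\cap I}|u(t)|\Big\},
\]
where empty suprema are zero. For $s\le t$ put
\[
d_\lambda(s,t):=
\begin{cases}
t-s &\text{(weak case)},\\
t-s+\#\big(\gamma_\lambda\cap(s,t]\big) &\text{(strong case)}.
\end{cases}
\]

\begin{defin}
Let $h^o,h:\R_{\ge0}\times\R^n\to\R_{\ge0}$. The family $\Sigma_\Lambda$ is
weakly (strongly) \emph{$(h^o,h)$-ISS} if, for the weak (strong) choice of
$d_\lambda$, there are $\hat\beta\in\KL$ and $\rho\in\Ki$ such that
\begin{multline}\label{eq:iss}
h(t,x(t))\le\hat\beta\big(h^o(t_0,x(t_0)),d_\lambda(t_0,t)\big)\\
+\rho\big(\|u_{(t_0,t]}\|_{\gamma_\lambda}\big)
\end{multline}
for every $\lambda$, every input $u$, every corresponding solution
$x:[t_0,T_x)\to\R^n$ and every $t\in[t_0,T_x)$.
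\end{defin}

\section{Main Result}
\label{sec:main}

The class $\mathcal V(\gamma)$ consists of the functions
$V:\R_{\ge0}\times\R^n\to\R$ that are locally Lipschitz on $J\times\R^n$ for each
flow interval $J$ and have a finite limit
\[
V(\tau^-,\xi):=\lim_{(t,\zeta)\to(\tau^-,\xi)}V(t,\zeta)
\]
for all $\tau\in\gamma$ and $\xi\in\R^n$. For such $V$, let $D_f^+V(t,\xi,\mu)$
denote
\[
\limsup_{\varepsilon\to0^+}
\frac{V(t+\varepsilon,\xi+\varepsilon f(t,\xi,\mu))-V(t,\xi)}{\varepsilon}.
\]
The following is Assumption~1 of \cite{MH}.

\begin{as}\label{as:V}
There are $\phi_1,\phi_2,\chi,\pi\in\Ki$ and, for each $\lambda\in\Lambda$, a
function $V_\lambda\in\mathcal V(\gamma_\lambda)$, a Carath\'eodory function
$\varphi_\lambda:\R_{\ge0}^2\to\R$ and a function
$\alpha_\lambda:\R_{\ge0}^2\to\R_{\ge0}$ such that, for all $t\ge0$,
$\xi\in\R^n$ and $\mu\in\R^m$,
\begin{equation}\label{eq:sandwich}
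\phi_1(h(t,\xi))\le V_\lambda(t,\xi)\le\phi_2(h^o(t,\xi)),
\end{equation}
and, with $\xi^+:=\xi+g_\lambda(t,\xi,\mu)$:
\begin{enumerate}[i)]
\item if $t\notin\gamma_\lambda$ and $V_\lambda(t,\xi)\ge\chi(|\mu|)$, then\\
$D^+_{f_\lambda}V_\lambda(t,\xi,\mu)\le-\varphi_\lambda(t,V_\lambda(t,\xi))$;
\item if $t\in\gamma_\lambda$ and $V_\lambda(t^-,\xi)\ge\chi(|\mu|)$, then\\
$V_\lambda(t,\xi^+)\le\alpha_\lambda(t,V_\lambda(t^-,\xi))$;
\item if $t\in\gamma_\lambda$ and $V_\lambda(t^-,\xi)\le\chi(|\mu|)$, then\\
$V_\lambda(t,\xi^+)\le\pi(|\mu|)$.
\end{enumerate}
\end{as}

Neither continuity nor monotonicity is required of $\alpha_\lambda$. The
associated comparison systems are
\begin{subequations}\label{eq:cmp}
\begin{align}
\dot z(t)&\le-\varphi_\lambda(t,z(t)), & t&\notin\gamma_\lambda,\label{eq:cmpf}\\
z(t)&\le\alpha_\lambda(t,z(t^-)), & t&\in\gamma_\lambda.\label{eq:cmpj}
\end{align}
\end{subequations}
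A function \emph{obeys} \eqref{eq:cmp} on a set $E$ if it satisfies
\eqref{eq:cmpf} almost everywhere on $E$ and \eqref{eq:cmpj} at each point of
$\gamma_\lambda\cap E$. A solution of \eqref{eq:cmp} is a
$\gamma_\lambda$-regular $z:[t_0,T_z)\to\R_{\ge0}$ that obeys \eqref{eq:cmp} on
$(t_0,T_z)$. As in \cite{MH}, it need not be maximal. The family \eqref{eq:cmp}
is weakly (strongly) \emph{globally uniformly asymptotically stable} (GUAS) if,
for the weak (strong) choice of $d_\lambda$, there is $\beta\in\KL$ such that
\begin{equation}\label{eq:guas}
z(t)\le\beta\big(z(t_0),d_\lambda(t_0,t)\big),\qquad t\in[t_0,T_z),
\end{equation}
for every $\lambda$ and every solution $z$.

\begin{rem}\label{rem:w}
Solutions of \eqref{eq:cmpf} can be written down locally. Given $\tau,a\ge0$, let
$M$ be an integrable bound for $|\varphi_\lambda|$ on $[0,\tau+1]\times[0,a+1]$,
and set
\[
w_{\tau,a}(r):=a-\int_\tau^r M(\sigma)\,d\sigma .
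\]
While its graph stays in that rectangle, $w_{\tau,a}$ is nonnegative and
satisfies \eqref{eq:cmpf} almost everywhere, since $-M\le-\varphi_\lambda$. This
is so on a short interval to the right of $\tau$ if $a>0$, and on one to the left
of $\tau$ if $\tau>0$. We take these intervals short enough to contain no impulse
time except possibly $\tau$.\mer
\end{rem}

We can now prove \cite[Theorem~3.1]{MH}, together with an explicit estimate. Let
$\nu:=\max\{\chi,\pi\}\in\Ki$.

\begin{teo}\label{thm:main}
Let Assumption~\ref{as:V} hold. If the family \eqref{eq:cmp} is weakly (strongly)
GUAS, then $\Sigma_\Lambda$ is weakly (strongly) $(h^o,h)$-ISS. More precisely,
let $\beta$ satisfy \eqref{eq:guas}, let $x:[t_0,T_x)\to\R^n$ be a solution of
system $\lambda$ with input $u$, and let $t\in[t_0,T_x)$. Put
$v(r):=V_\lambda(r,x(r))$ and $c:=\nu(\|u_{(t_0,t]}\|_{\gamma_\lambda})$. Then
\begin{equation}\label{eq:est}
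v(t)\le\max\big\{\beta\big(v(t_0),d_\lambda(t_0,t)\big),\ \beta(c,0)\big\}.
\end{equation}
\end{teo}

\begin{IEEEproof}
By \eqref{eq:sandwich}, estimate \eqref{eq:est} gives \eqref{eq:iss} with
$\hat\beta(a,\theta)=\phi_1^{-1}(\beta(\phi_2(a),\theta))$ and
$\rho(a)=\phi_1^{-1}(\beta(\nu(a),0))$. To prove \eqref{eq:est}, we drop the
index $\lambda$ and may assume $v(t)>0$.

Since $V\in\mathcal V(\gamma)$, the function $v\ge0$ is $\gamma$-regular, with
$v(r^-)=V(r^-,x(r^-))$ at impulse times. Moreover,
$\dot v(r)=D_f^+V(r,x(r),u(r))$ for almost all $r$, because
$x(r+\varepsilon)=x(r)+\varepsilon\dot x(r)+o(\varepsilon)$ and $V$ is locally
Lipschitz. We claim that
\begin{equation}\label{eq:key}
v\text{ obeys \eqref{eq:cmp} on }\{r\in(t_0,t]:v(r)>c\}.
\end{equation}
At almost every $r$ in this set, $v(r)>\chi(|u(r)|)$ and i) applies. At an
impulse time $r$ in this set, $v(r)>\pi(|u(r)|)$, so iii) forces
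$v(r^-)>\chi(|u(r)|)$ and ii) applies. This proves \eqref{eq:key}.

Now let
\[
s:=\sup\big(\{t_0\}\cup\{r\in[t_0,t]:v(r)\le c\}\big).
\]
By \eqref{eq:key}, $v$ obeys \eqref{eq:cmp} on $(s,t]$. Hence the function $z$
equal to $v$ on $[s,t]$ and to $w_{t,v(t)}$ just after $t$ is a solution of
\eqref{eq:cmp}, and \eqref{eq:guas} gives $v(t)\le\beta(v(s),d(s,t))$. This
proves \eqref{eq:est} if $s=t_0$ or $v(s)\le c$.

Otherwise the supremum is not attained, so $v(s^-)\le c<v(s)$. Then $s\in\gamma$,
and by \eqref{eq:key} the jump of $v$ at $s$ satisfies \eqref{eq:cmpj}. Thus $z$
remains a solution when extended by $w_{s,v(s^-)}$ just before $s$. Applying
\eqref{eq:guas} from an initial time $r<s$ close to $s$ gives
$v(t)\le\beta(z(r),0)$. Letting $r\to s^-$, we obtain
$v(t)\le\beta(v(s^-),0)\le\beta(c,0)$.
\end{IEEEproof}

The proof in \cite{MH} works with a number $b>0$ that bounds the whole input. It
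introduces the first time $t_1$ at which $v$ falls below $\chi(b)$, the first
later time $t_2$ at which the bound $2\beta(\nu(b),0)$ supposedly fails, the last
exit time $\hat t_1$ before $t_2$, and a time $\hat t_2>t_2$. The factor $2$
supplies the margin for a contradiction. One then lets $b$ decrease to the norm
of the input and appeals to causality \cite[Remark~2]{MH} to obtain the norm over
$(t_0,t]$. Above, the single time $s$ replaces those four, and the contradiction,
the factor $2$, the number $b$ and the causality reduction all disappear. No
existence theorem or comparison lemma for differential equations is used.

\begin{rem}\label{rem:gap}
The last paragraph of our proof also settles a case that is omitted in
\cite{MH} (we refer to the arXiv text). There, $v(\tau)\le\pi(b)$ is inferred
from $v(\tau^-)\le\chi(b)$ by means of iii). However, iii) requires
$v(\tau^-)\le\chi(|u(\tau)|)$. When
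\[
\chi(|u(\tau)|)<v(\tau^-)\le\chi(b),
\]
only ii) is available, and the jump may land far above $\nu(b)$
(Example~\ref{ex:1}). Statement \eqref{eq:key} includes these jumps because it
tests the value after the jump. In particular, the theorem of \cite{MH} is correct
as stated.\mer
\end{rem}

\begin{rem}
The proof of \eqref{eq:est} uses only that $\beta\ge0$ is nondecreasing in its
first argument and nonincreasing in its second, and that $\beta(\cdot,0)$ is
continuous. An exponential or finite-time bound \eqref{eq:guas} with these
properties therefore passes unchanged to the transient term of \eqref{eq:est}.
Results of this kind were anticipated in \cite[Remark~4]{MH}.\mer
\end{rem}

\begin{example}\label{ex:1}
Fix $K\ge1$, $T>0$ and $0<\delta<1$, and let $\chi(a)=\pi(a)=a/(1-\delta)$.
Consider the scalar system with $\gamma=\{T\}$ and
\begin{align*}
\dot x&=-x+u,\\
x(T)&=K\max\{|x(T^-)|-\chi(|u(T)|),\,0\}.
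\end{align*}
Assumption~\ref{as:V} holds with $V=h=h^o=|\xi|$, $\varphi(t,a)=\delta a$ and
$\alpha(t,a)=Ka$. Solutions of \eqref{eq:cmp} satisfy
$z(t)\le Kz(t_0)e^{-\delta(t-t_0)}$, so \eqref{eq:guas} holds in both the weak and
the strong case with $\beta(a,\theta)=Ka\,e^{\delta(1-\theta)}$.

Take $x(0)=0$, with $u=1$ on $[0,T)$ and $u=0$ on $[T,\infty)$. Then
\[
v(T^-)=1-e^{-T}\le\chi(1),\qquad v(T)=K(1-e^{-T}).
\]
For large $K$ we have $v(T)>\pi(1)$, which is the situation of
Remark~\ref{rem:gap}. Furthermore, the right-hand side of \eqref{eq:est} at $t=T$
equals $Ke^{\delta}/(1-\delta)$. The ratio of the two sides is
$(1-\delta)e^{-\delta}(1-e^{-T})$, which tends to $1$ as $\delta\to0$ and
$T\to\infty$. Hence the term $\beta(c,0)$ in \eqref{eq:est} cannot be multiplied
by any universal constant smaller than $1$.\mer
\end{example}

\section{Conclusions}
\label{sec:concl}

The comparison theorem of Mancilla-Aguilar and Haimovich follows from one fact:
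under Assumption~\ref{as:V}, the Lyapunov function obeys the comparison system
wherever it exceeds $\max\{\chi,\pi\}$ evaluated at the input norm. Looking back
to the last time it lay below that level gives the weak and the strong statement
at once, with an explicit gain whose constant factor is sharp.

\end{document}
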